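# The approximability of the CVaR model for strongly monotone affine stochastic second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Zhang proposed to solve a stochastic second-order cone complementarity problem by minimizing the conditional value-at-risk (CVaR) of the Fischer–Burmeister merit function. We study how nearly this minimum can be attained in polynomial time, for finitely many affine, strongly monotone scenarios whose matrices satisfy $\|h+Mh\|^2\le 4\kappa\langle h,Mh\rangle$ for all $h$. One convex program comes within the factor $\kappa/2+25$ of the minimum. Conversely, for every confidence level, every $\varepsilon>0$ and every sufficiently large fixed $\kappa$, the factor $(1/2-\varepsilon)\kappa$ is NP-hard to achieve. This holds on products of cones of any fixed dimension at least three, with only two distinct scenarios. For products of cones of dimension one or two, the sharp leading constant is $6-4\sqrt2$ instead. On a single cone, with $\kappa$ allowed to grow with the dimension, the order $\kappa$ is still optimal unless P = NP.

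**MSC:** 90C33; 90C15; 68Q17

**Keywords:** Second-order cone complementarity problem; Conditional value-at-risk; Fischer–Burmeister function; Hardness of approximation; Trace inequality

## 1 Introduction

Let
$$\mathcal K^d=\{(x_1,x_2)\in R\times R^{d-1}\mid \|x_2\|\le x_1\}$$
be the second-order cone, with $\mathcal K^1=R_+$, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset R^n$. The stochastic second-order cone complementarity problem (SSOCCP) asks for one vector $x$ with
$$x\in\mathcal K,\quad f(x,\omega)\in\mathcal K,\quad \langle x,f(x,\omega)\rangle=0$$
for almost every $\omega$. Such a vector seldom exists, so one minimizes a measure of the violation.

Chen and Fukushima [9] introduced expected residual minimization (ERM), and Lin et al. [15] developed it for SSOCCP. Luo and Zhang [16] minimize instead the CVaR of the Fischer–Burmeister (FB) merit function. They show that accumulation points of global solutions of smoothed sample problems solve this model. Since the sample problems are nonconvex, they also give the corresponding result for stationary points. That result does not compare the risk of the computed point with the least possible risk. We ask how good such a guarantee can be for any efficient method.

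The question is of interest when each scenario is easy, because a general linear complementarity problem is already NP-complete [11]. For one monotone scenario, Chen and Tseng [8] proved that every stationary point of the FB merit function is a solution. We therefore consider strongly monotone affine scenarios $f_i(x)=M_ix+q_i$. We measure their conditioning by
$$\kappa(M)=\max_{h\ne0}\frac{\|h+Mh\|^2}{4\langle h,Mh\rangle},\tag{1.1}$$
where $M$ is positive definite but need not be symmetric. We have $\kappa(M)\ge1$, with equality only for $M=I$. If $M$ has monotonicity modulus $\sigma$, then $\kappa(M)\le(1+\|M\|)^2/(4\sigma)$.

The closest earlier work concerns convex merit functions. Peng [18] proved that the implicit Lagrangian of a strongly monotone linear problem is convex when its parameter is large enough. Luo et al. [17] compared that function with the natural residual. Agdeppa et al. [1] and Chen and Lin [10] built convex ERM and CVaR models from related functions, and Xie and Shanbhag [22] gave convex robust models. Over the orthant, the arguments of [17, 18] already lead to a factor $O(\kappa)$, so the order of our upper bound should be credited to them. We know of no earlier matching lower bound or sharp constant.

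Put
$$\gamma_d=\begin{cases}6-4\sqrt2,&d\le2,\\ 1/2,&d\ge3,\end{cases}\qquad \gamma=\max_j\gamma_{n_j}.$$
For finitely many affine scenarios with $\kappa(M_i)\le\kappa$, we prove the following.

- The factor $\gamma\kappa+25$ is achieved in polynomial time (Theorem 3.2).
- On products of copies of $\mathcal K^d$, the factor $(\gamma_d-\varepsilon)\kappa$ is NP-hard for every sufficiently large fixed $\kappa$ (Theorem 5.1).
- On a single cone $\mathcal K^n$, a factor $c_0\kappa$ is NP-hard, where $c_0>0$ is absolute and $\kappa\le 2n$ is part of the input (Theorem 5.2).

These results hold at every confidence level, including the ERM case. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_{\mathcal F}$ is the Frobenius norm.

Section 2 collects properties of the FB function and proves the inequality that produces $\gamma_d$. Section 3 presents the model and its convex approximation. Section 4 derives a hard Boolean problem, which Sect. 5 uses for the lower bounds. Section 6 concludes.

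## 2 Preliminaries

On $R^d$ the Jordan product is $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$, with unit $e=(1,0)$. On a product of cones all operations act blockwise. Let $[\cdot]_+$ be the projection onto $\mathcal K$. The FB function, its merit function and the natural residual are
$$\phi(x,y)=x+y-\sqrt{x^2+y^2},\qquad \Phi=\|\phi\|^2,\qquad r(x,y)=x-[x-y]_+ .$$
All three vanish exactly at complementary pairs. Since $x-r=[x-y]_+$ and $y-r=[y-x]_+$,
$$x-r\in\mathcal K,\qquad y-r\in\mathcal K,\qquad\langle x-r,y-r\rangle=0.\tag{2.1}$$
In particular,
$$x-r\in\operatorname{int}\mathcal K\ \Longrightarrow\ y=r.\tag{2.2}$$
By [6], $(2-\sqrt2)\|r\|\le\|\phi\|$. We only need
$$\|r\|\le2\|\phi\|.\tag{2.3}$$

We use the standard matrix representation of $\mathcal K^d$. Choose traceless real symmetric matrices $\Gamma_1,\dots,\Gamma_{d-1}$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. The map $x\mapsto x_1I+\sum_i(x_2)_i\Gamma_i$ preserves squares and multiplies inner products by a constant. The image of $x$ is positive semidefinite exactly when $x\in\mathcal K^d$. Operator monotonicity of the square root therefore gives
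$$\sqrt{x^2+y^2}-x\in\mathcal K,\qquad \sqrt{x^2+y^2}-y\in\mathcal K.\tag{2.4}$$

The Araki–Yamagami inequality [2] states that $\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|_{\mathcal F}\le\sqrt2\|X-Y\|_{\mathcal F}$. Applied to matrices of the form $\left(\begin{smallmatrix}A&0\\B&0\end{smallmatrix}\right)$, it gives the known Lipschitz property (compare [21])
$$\|\phi(x,y)-\phi(x',y')\|^2\le8\left(\|x-x'\|^2+\|y-y'\|^2\right).\tag{2.5}$$

The next inequality determines the leading constant in both the upper and the lower bound.

**Theorem 2.1** *For all $a,b\in\mathcal K^d$ we have $\Phi(a,b)\le\gamma_d\langle a,b\rangle$. The constant $\gamma_d$ cannot be decreased.*

*Proof* For scalars $a,b>0$,
$$0\le\phi(a,b)=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\le(2-\sqrt2)\sqrt{ab},$$
with equality on the right if $a=b$. This settles $d=1$. It also settles $d=2$, because the Jordan product is componentwise in the coordinates $x_1\pm x_2$.

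For $d\ge3$ it suffices to prove, for positive semidefinite symmetric matrices $A$ and $B$, that
$$\|A+B-(A^2+B^2)^{1/2}\|_{\mathcal F}^2\le\tfrac12\operatorname{tr}AB.\tag{2.6}$$
By continuity we may assume that $A$ and $B$ are positive definite. Put
$$W=(A^2+B^2)^{1/2},\quad F=A+B-W,\quad S=A+B+W,\quad E=S^{-1/2}(AB+BA)S^{-1/2}.$$
Then $SF+FS=2(AB+BA)$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_i$, this reads
$$F_{ij}=\frac{2\sqrt{s_is_j}}{s_i+s_j}E_{ij}.$$
Hence $\|F\|_{\mathcal F}\le\|E\|_{\mathcal F}$.

Let $P=S^{-1/2}AS^{-1/2}$ and $Q=S^{-1/2}BS^{-1/2}$. Since $W\succeq A$ and $W\succeq B$,
$$U_1=I-2P-Q\succeq0,\qquad U_2=I-P-2Q\succeq0.$$
The symmetric bilinear form $\{X,Y\}=\operatorname{tr}(EXEY)$ is nonnegative on pairs of positive semidefinite matrices. Expansion gives the identity
$$\{I,I\}-8\{P,Q\}=\tfrac12\big(\{U_1,U_1\}+\{U_2,U_2\}+\{P,P\}+\{Q,Q\}\big)+3\{P,U_2\}+3\{Q,U_1\}.$$
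Thus $\{P,Q\}\le\|E\|_{\mathcal F}^2/8$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|E\|_{\mathcal F}^2&=2\operatorname{tr}\big[(B^{1/2}S^{-1/2}ES^{-1/2}A^{1/2})(A^{1/2}B^{1/2})\big]\\&\le2\{P,Q\}^{1/2}(\operatorname{tr}AB)^{1/2}\le\|E\|_{\mathcal F}\left(\tfrac12\operatorname{tr}AB\right)^{1/2}.\end{aligned}$$
This proves (2.6).

For sharpness, take unit vectors $z,z'\in R^{d-1}$ with $\|z+z'\|=2t$, where $t>0$ is small. Let $a=\frac12(1,z)$ and $b=\frac12(1,z')$. Then $\langle a,b\rangle=t^2/2$, and $a^2+b^2=a+b$ has eigenvalues $1\pm t$. Therefore
$$\Phi(a,b)=\tfrac12\sum_\pm\left(1\pm t-\sqrt{1\pm t}\right)^2=\tfrac14t^2+o(t^2),$$
and $\Phi(a,b)/\langle a,b\rangle\to1/2$ as $t\to0$. □

We also need well-conditioned matrices with a prescribed action on one vector. The Cayley transform provides them.

**Lemma 2.1** *Let $h,k$ be rational vectors with $\langle h,k\rangle>0$ and $\|h\|\ge\|k\|$. There is a rational positive definite matrix $M$ with*
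$$Mh=k,\qquad\|M\|\le3,\qquad\kappa(M)\le\frac{\|h+k\|^2}{4\langle h,k\rangle}.$$

*Proof* Let $Z=(h-k)(h+k)^T/\|h+k\|^2$. Then $\operatorname{tr}Z\ge0$ and $1-\|Z\|^2=4\langle h,k\rangle/\|h+k\|^2>0$. Put
$$M=(I-Z)(I+Z)^{-1}=I-\frac{2Z}{1+\operatorname{tr}Z},$$
so that $\|M\|\le3$. If $x=(I+Z)z$, then $Mx=(I-Z)z$ and $x+Mx=2z$. Hence
$$4\langle x,Mx\rangle=4(\|z\|^2-\|Zz\|^2)\ge(1-\|Z\|^2)\|x+Mx\|^2.$$
The choice $z=(h+k)/2$ gives $Mh=k$. □

Two further facts follow directly from (1.1). The value of $\kappa(\cdot)$ at a block diagonal matrix is its largest value at a block. A symmetric matrix with eigenvalues in $[1/\kappa,\kappa]$ satisfies $\kappa(M)\le\kappa$.

## 3 CVaR model and its convex approximation problem

An instance consists of the cone $\mathcal K$, a rational level $\alpha\in[0,1)$, an integer $\kappa$, and $N$ rational maps $f_i(x)=M_ix+q_i$. The matrices are positive definite with $\kappa(M_i)\le\kappa$, and repetitions are allowed. With the losses $g_i(x)=\Phi(x,f_i(x))$, the sample CVaR model of [16], in the form given by [20], is
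$$V^*=\min_{x\in R^n}V(x),\qquad V(x)=\min_{u\ge0}\Big\{u+\frac1{(1-\alpha)N}\sum_{i=1}^N[g_i(x)-u]_+\Big\}.\tag{3.1}$$
The case $\alpha=0$ is ERM. Problem (3.1) is also a case of the model with a continuous density: let $\omega$ be uniform on $N$ disjoint closed unit intervals, and let $f(\cdot,\omega)=f_i$ on the $i$th interval.

The value $V(x)$ is monotone and positively homogeneous as a function of the losses, and
$$\frac1N\sum_ig_i(x)\le V(x)\le\max_ig_i(x).\tag{3.2}$$

Level sets are bounded. To see this, let $y=Mx+q$ with $\kappa(M)\le\kappa$, and put $\zeta=\|x+Mx\|\ge\|x\|$. By (2.1), $\langle x,y\rangle\le\|r\|\|x+y\|$. Hence $\zeta^2/(4\kappa)\le\|r\|(\zeta+\|q\|)+\|q\|\zeta$, which gives
$$\|x\|\le4\kappa(2\|r\|+\|q\|).\tag{3.3}$$

**Definition 3.1** An algorithm *achieves the factor $\rho$* if, given an instance and a rational tolerance $\varepsilon_0\in(0,1)$, it returns $x$ with $V(x)\le\rho V^*+\varepsilon_0$, in time polynomial in the input length and $\ln(1/\varepsilon_0)$.

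Our approximation replaces $\Phi$ by
$$\Psi(x,y)=\min_s\left\{\|s\|^2+\kappa^{-1}\langle x-s,y-s\rangle\ \middle|\ x-s\in\mathcal K,\ y-s\in\mathcal K\right\}.\tag{3.4}$$
The feasible set is closed and nonempty, and the objective is at least $\|s\|^2$ on it. So the minimum is attained.

**Theorem 3.1** *If $\kappa(M)\le\kappa$, then $x\mapsto\Psi(x,Mx+q)$ is convex. Moreover, for all $x,y$,*
$$\frac{\Phi(x,y)}{\gamma\kappa+16}\le\Psi(x,y)\le\Big(1+\frac1{2\kappa}\Big)\Phi(x,y).\tag{3.5}$$

*Proof* Substitute $y=Mx+q$ in the objective of (3.4). After multiplication by $\kappa$, its quadratic part in $(x,s)$ is
$$(\kappa+1)\|s\|^2-\langle s,x+Mx\rangle+\langle x,Mx\rangle\ge\Big(\sqrt\kappa\|s\|-\frac{\|x+Mx\|}{2\sqrt\kappa}\Big)^2\ge0.$$
The objective is thus jointly convex. The constraints are jointly convex as well, so minimization over $s$ leaves a convex function of $x$.

Let $w=\sqrt{x^2+y^2}$ and $s=\phi(x,y)$. Then $x-s=w-y$ and $y-s=w-x$, so $s$ is feasible by (2.4). Since $\|w\|^2=\|x\|^2+\|y\|^2$, we have $\langle w-y,w-x\rangle=\Phi(x,y)/2$. This gives the right inequality in (3.5).

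For any feasible $s$, inequality (2.5) and Theorem 2.1 give
$$\|\phi(x,y)\|\le4\|s\|+\|\phi(x-s,y-s)\|\le4\|s\|+\sqrt{\gamma\langle x-s,y-s\rangle}.$$
The Cauchy–Schwarz inequality now gives the left inequality. □

**Theorem 3.2** *Let $\tilde V$ be defined by (3.1) with $\Psi$ in place of $\Phi$. Then $\tilde V$ is convex, and every minimizer $\hat x$ of $\tilde V$ satisfies*
$$V(\hat x)\le(\gamma\kappa+25)V^*.$$
*There is an algorithm that achieves the factor $\gamma\kappa+25$.*

*Proof* Minimizing $\tilde V$ is equivalent to the problem
$$\begin{aligned}\min\quad&u+\frac1{(1-\alpha)N}\sum_it_i\\ \text{s.t.}\quad&\|s_i\|^2+\kappa^{-1}\langle x-s_i,f_i(x)-s_i\rangle\le u+t_i,\\&x-s_i\in\mathcal K,\quad f_i(x)-s_i\in\mathcal K,\quad t_i\ge0,\quad u\ge0.\end{aligned}\tag{3.6}$$
This problem is jointly convex by the preceding proof, so $\tilde V$ is convex. By monotonicity and homogeneity, (3.5) also holds with $V,\tilde V$ in place of $\Phi,\Psi$. Since
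$$(\gamma\kappa+16)\Big(1+\frac1{2\kappa}\Big)\le\gamma\kappa+25,$$
every $x$ satisfies
$$V(x)\le(\gamma\kappa+25)V^*+(\gamma\kappa+16)\big(\tilde V(x)-\min\tilde V\big).$$

It remains to solve (3.6) to a given accuracy. Its value is at most $\tilde V(0)\le6\max_i\|q_i\|^2$. This bounds $u$, $t_i$ and $s_i$ at a solution, and (3.5), (2.3) and (3.3) then bound $x$. All these bounds have polynomial bit length. The feasible set contains a unit ball around an explicit point with $x=0$, each $s_i$ a large negative multiple of $e$, and $u,t_i$ large. The constraints admit polynomial-time separation. Hence the ellipsoid method [13] applies. □

Because (3.5) is pointwise, the comparison of the two CVaR objectives holds for continuous distributions of $(M,q)$ as well.

## 4 The hardness of a Boolean problem

For the lower bounds we need linear systems that either have a solution at a vertex of the cube, or have near-solutions in the cube only close to its center.

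A *label cover instance* is a bipartite graph with label sets $\Sigma$ on the left and $\Sigma'$ on the right, and a map $\pi_{ij}:\Sigma\to\Sigma'$ for each edge $ij$. A labeling satisfies $ij$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$.

**Theorem 4.1** ([3, 19]; see [12] for regularity) *For every $\delta_0>0$ there is a constant $D$ with the following property. Among instances that are regular on each side, with degrees and label set sizes at most $D$, it is NP-hard to distinguish those in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\delta_0$.*

The next proof uses standard ideas. The passage from two-prover games to quadratic programs is found in [5], the long code in [4], and consistency imposed by linear equations in, for example, [7]. Write $D_p(v)$ for the distance from $v\in R^p$ to $[-1,1]^p$.

**Theorem 4.2** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Given rational $A\in R^{l\times p}$ and $c\in R^l$, with $\|A\|\le1$, $p\ge2$ and $l\le C_\delta p$, it is NP-hard to distinguish these cases:*

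*(Y) $Av=c$ for some $v\in\{-1,1\}^p$.*

*(N) $\|v\|\le\delta\sqrt p+C_\delta\big(\|Av-c\|+D_p(v)\big)$ for all $v\in R^p$.*

*Proof* Apply Theorem 4.1 with $\delta_0=\delta^2/3$. In this proof the constants $C$ depend only on $\delta$.

Give a left vertex $i$ the coordinates $v_i(\chi)$, $\chi\in\{-1,1\}^\Sigma$, and let $|v_i|^2$ be the average of their squares. For $\nu\in R^\Sigma$, put $\hat\nu(\chi)=\sum_a\nu(a)\chi(a)$. Then $|\hat\nu|=\|\nu\|$ and $\max_\chi|\hat\nu(\chi)|=\|\nu\|_1$. Treat right vertices in the same way, and let $p$ be the total number of coordinates.

For an edge $ij$, let $\pi_{ij}\nu$ denote the push-forward of $\nu$, and consider the affine subspace
$$H_{ij}=\Big\{\big(\hat\nu,\widehat{\pi_{ij}\nu}\big)\ \Big|\ \sum_a\nu(a)=1\Big\}.$$
Its points in the cube are exactly those for which $\nu$ is a probability vector. Describe $H_{ij}$ by rational equations $A_{ij}(v_i,v_j)=c_{ij}$ that depend only on $\pi_{ij}$. Let $Av=c$ collect all these equations. Degrees are bounded, so $l\le Cp$, and division by a constant ensures $\|A\|\le1$.

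If a labeling satisfies all edges, the point masses at its labels give (Y).

Suppose now that no labeling satisfies more than a fraction $\delta_0$, and fix $v\in R^p$. Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Only finitely many maps $\pi_{ij}$ are possible, so the constant is uniform. Thus there are probability vectors $\nu_{ij}$ such that the numbers
$$\Delta_{ij}=|v_i-\hat\nu_{ij}|+|v_j-\widehat{\pi_{ij}\nu_{ij}}|$$
satisfy
$$\sum_{ij}\Delta_{ij}^2\le C\big(\|Av-c\|^2+D_p(v)^2\big).\tag{4.1}$$

For each vertex $z$, let $\nu_z$ be the probability vector that minimizes $|v_z-\hat\nu_z|$. Then $\|\nu_i-\nu_{ij}\|\le2\Delta_{ij}$ and $\|\nu_j-\pi_{ij}\nu_{ij}\|\le2\Delta_{ij}$. Draw the labels independently from the $\nu_z$. The edge $ij$ is satisfied with probability
$$P_{ij}=\langle\pi_{ij}\nu_i,\nu_j\rangle\ge\|\pi_{ij}\nu_{ij}\|^2-C\Delta_{ij}.$$
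Since $\nu_{ij}\ge0$, we have $\|\nu_{ij}\|\le\|\pi_{ij}\nu_{ij}\|$. Therefore
$$\max\{|v_i|^2,|v_j|^2\}\le2\|\pi_{ij}\nu_{ij}\|^2+2\Delta_{ij}^2\le2P_{ij}+\delta_0+C\Delta_{ij}^2.$$

Average this over the edges. The average of $P_{ij}$ is at most $\delta_0$. By regularity, the average of the left side is at least $\|v\|^2/p$. There are at least $p/C$ edges, so (4.1) gives
$$\|v\|^2\le3\delta_0p+C\big(\|Av-c\|^2+D_p(v)^2\big).$$
This implies (N). □

## 5 Analysis of the best approximation factor

Each reduction below produces an instance with $V^*\le V_Y$ in case (Y) and $V^*\ge V_N$ in case (N). The value $V(x)$ can be evaluated to any accuracy in polynomial time. Hence an algorithm whose factor is at most a fixed fraction, less than one, of $V_N/V_Y$ would distinguish the two cases.

**Theorem 5.1** *Fix $d\ge1$, a rational $\alpha\in[0,1)$ and $\varepsilon\in(0,\gamma_d)$. There are $N$ and $\kappa_0$ such that, for every integer $\kappa\ge\kappa_0$, no algorithm achieves the factor $(\gamma_d-\varepsilon)\kappa$ unless P = NP. This holds for instances in which $\mathcal K$ is a product of copies of $\mathcal K^d$ and only two of the $N$ scenarios are distinct.*

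*Proof* Choose $\tau\in(0,\gamma_d)$ with
$$\frac{(1-\tau)(\gamma_d-\tau)}{1+4\tau}>\gamma_d-\varepsilon.\tag{5.1}$$
By Theorem 2.1 there are rational $a,b\in\mathcal K^d$ such that
$$\theta:=\langle a,b\rangle>0,\qquad G:=\Phi(a,b)\ge(\gamma_d-\tau)\theta.$$
Below, the constants $C$ depend only on $a$ and $b$. We choose, in this order, a large integer $N$, a small $\delta>0$, a large integer $L$, and a large $\kappa_0\ge L^2+2$. Let $(A,c)$ be an instance of Theorem 4.2 for this $\delta$.

*Step 1: a loss with two wells.* Choose a rational $\eta>0$ with
$$(1+\tau)\theta\le\kappa\eta^2\le(1+2\tau)\theta,$$
and put $\Lambda=2\kappa\eta$. Define four vectors in $(R^d)^4$:
$$\begin{aligned}X^\circ&=(a,\ 2\Lambda e,\ Le,\ Le),&h&=(a,\ \Lambda e,\ Le,\ -Le),\\ Y^\circ&=(b,\ 0,\ 0,\ 0),&k&=(-b,\ \eta e,\ 0,\ 0).\end{aligned}$$
We have
$$\langle h,k\rangle=2\kappa\eta^2-\theta\ge\frac{1+2\tau}{1+\tau}\,\kappa\eta^2,$$
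and, as $\kappa\to\infty$,
$$\|h+k\|^2=\|a-b\|^2+(2\kappa+1)^2\eta^2+2L^2=(4+o(1))\kappa^2\eta^2.$$
For large $\kappa$ it follows that $\|h+k\|^2\le4\kappa\langle h,k\rangle$ and $\max\{1,\|k\|\}\le\|h\|\le C\sqrt\kappa$. Lemma 2.1 gives $M$ with $Mh=k$, $\|M\|\le3$ and $\kappa(M)\le\kappa$.

For $t=\pm1$, the pair $(X^\circ+th,Y^\circ+tk)$ is complementary in its first, third and fourth blocks. Its second block is $((2+t)\Lambda e,t\eta e)$, where $\|\phi\|\le\eta+\eta^2/(2\Lambda)=\eta(1+1/(4\kappa))$. Thus, for large $\kappa$,
$$\Phi(X^\circ\pm h,Y^\circ\pm k)\le\frac{(1+3\tau)\theta}\kappa,\qquad\Phi(X^\circ,Y^\circ)=G.\tag{5.2}$$

*Step 2: the instance.* Let $X=(X_1,\dots,X_p)$ with $X_j\in(R^d)^4$, and decompose
$$X_j=X^\circ+v_jh+\xi_j,\qquad\xi_j\perp h.$$
Let $\mathcal R(X)=(\xi,Av-c)$, padded with zeros to a length divisible by $d$. This is a rational affine map whose linear part has norm at most one.

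The variable of the instance is $x=(X,z)$, where $z$ has the length of $\mathcal R(X)$. Write $z=Te+w$, where $T$ is $Np$ times a sufficiently large integer depending only on $a$ and $b$. Take $N-1$ copies of
$$f_1(x)=\Big(\big(Y^\circ+M(X_j-X^\circ)\big)_{j=1}^p,\ w\Big)$$
and one copy of
$$f_2(x)=\nabla_x\Big[\frac12\|L\mathcal R(X)+w\|^2+\frac1{2\kappa}\Big(\sum_j\|X_j-X^\circ\|^2+\|w\|^2\Big)\Big].$$
The matrix of $f_1$ is block diagonal with blocks $M$ and $I$. The matrix of $f_2$ is symmetric with eigenvalues in $[1/\kappa,L^2+2]$. So both satisfy $\kappa(\cdot)\le\kappa$. Let $g_1$ and $g_2$ be the two losses.

*Step 3: case (Y).* Take the Boolean solution $v$, with $\xi=0$ and $w=0$. By (5.2), $g_1\le(1+3\tau)\theta p/\kappa$. Also $x\in\mathcal K$ and $\mathcal R(X)=0$, so $\|f_2(x)\|^2=p\|h\|^2/\kappa^2$. Comparison with the complementary pair $(x,0)$ in (2.5) gives $g_2\le Cp/\kappa$. Take $u=g_1$ in (3.1). If $N$ is large, then
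$$V^*\le g_1+\frac{g_2}{(1-\alpha)N}\le\frac{(1+4\tau)\theta p}\kappa.\tag{5.3}$$

*Step 4: case (N).* We show that
$$V(x)\ge(1-\tau)Gp\quad\text{for every }x.\tag{5.4}$$
We may assume $V(x)\le Gp$. Then $g_1\le2Gp$ and $g_2\le NGp$ by (3.2).

For $f_1$, the natural residual in the $z$-blocks is $z-[z-w]_+=w$. Hence $\|w\|\le C\sqrt p$ by (2.3). For $f_2$, the natural residual $r'$ in these blocks satisfies $\|r'\|\le C\sqrt{Np}$. By the choice of $T$, the vector $z-r'=Te+w-r'$ is interior to its cone. So (2.2) gives
$$r'=L\mathcal R(X)+(1+1/\kappa)w,$$
and therefore
$$\|\xi\|+\|Av-c\|\le C\sqrt{Np}/L.$$

Next, (2.1) and (2.3) for $f_1$ show that $X$ is within $C\sqrt p$ of its cone. The last two blocks of $X_j-\xi_j$ are $L(1+v_j)e$ and $L(1-v_j)e$. It follows that
$$L\,D_p(v)\le C\sqrt p+\|\xi\|.$$
If $L$ is large in terms of $N$ and $\delta$, property (N) now gives $\|v\|+\|\xi\|\le2\delta\sqrt p$.

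The first block of $X_j$ differs from $a$ by at most $\|a\||v_j|+\|\xi_j\|$. The corresponding block of $f_1(x)$ differs from $b$ by at most $\|b\||v_j|+3\|\xi_j\|$. Apply (2.5) to the product of these $p$ blocks to obtain
$$\sqrt{g_1}\ge\sqrt{Gp}-C\delta\sqrt p.$$
Since $V(x)\ge(1-1/N)g_1$, this proves (5.4) for large $N$ and small $\delta$.

The theorem follows from (5.1), (5.3) and (5.4). □

Step 1 also gives a limit on convex models that needs no complexity assumption.

**Corollary 5.1** *Fix $d$ and $\varepsilon\in(0,\gamma_d)$. For every sufficiently large integer $\kappa$ there is an affine scenario on $(\mathcal K^d)^4$, with $\kappa(M)\le\kappa$ and loss $g$, for which no convex function $\psi$ satisfies $\psi\le g\le(\gamma_d-\varepsilon)\kappa\psi$.*

*Proof* Use $f(X)=Y^\circ+M(X-X^\circ)$. Convexity and (5.2) give $\psi(X^\circ)\le(1+3\tau)\theta/\kappa$, while $g(X^\circ)\ge(\gamma_d-\tau)\theta$. The asserted inequalities would contradict (5.1). □

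The analysis in [16] is written for a single cone. The order $\kappa$ is optimal there too. In this case the curvature of the boundary takes the place of the many blocks.

**Theorem 5.2** *There is an absolute constant $c_0>0$ with the following property. For any rational $\alpha\in[0,1)$, unless P = NP, no algorithm achieves the factor $c_0\kappa$ on all instances with $\mathcal K=\mathcal K^n$ and $\kappa\le2n$.*

*Proof* Take $(A,c)$ from Theorem 4.2 with $\delta=1/4$. Let $n=p+2$, and write $[s,t,v]=(s+t,s-t,v)$ for $v\in R^p$. In these coordinates,
$$\|[s,t,v]\|^2=2s^2+2t^2+\|v\|^2,\qquad\mathcal K^n=\{[s,t,v]\mid s,t\ge0,\ 4st\ge\|v\|^2\}.$$
Let $\ell$ range over the $J=2p+2l$ affine functions $1\pm v_j$ and $\pm(Av-c)_i$. Each has $\|\nabla\ell\|\le1$. For $x=[s,t,v]$, put $s'=s-p/4$ and $t'=t-1$, and define
$$\begin{aligned}f_0(x)&=p^{-1}[s',t',v]+[0,1,0],\\ f_\pm(x)&=p^{-1}[s',t',v]\pm[-t',s',0],\\ f_\ell(x)&=p^{-1}[s',t',v]+[0,\ell(v),-2t'\nabla\ell].\end{aligned}$$
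Use each $f_\ell$ once and each of $f_0,f_+,f_-$ exactly $J$ times. Every matrix has the form $p^{-1}I+S$, where $S$ is skew-symmetric and $\|S\|^2\le2$. Hence we may take $\kappa=2p$.

In case (Y), let $x=[p/4,1,v]$ with $v$ the Boolean solution. Each scenario has the value $y=[0,\lambda,v/p]$ for some $\lambda\in[0,2]$. The vector $y^*=(4\lambda/p)[1,p/4,-v]$ is complementary to $x$, and
$$\|y-y^*\|^2=\frac{32\lambda^2}{p^2}+\frac{(1+4\lambda)^2}p\le\frac{145}p.$$
By (2.5) and (3.2), $V^*\le1160/p$.

In case (N), suppose that $V(x)\le\beta^2$, where $\beta\in(0,1/100]$ is a small absolute constant. By (2.3) and (3.2), the natural residuals satisfy
$$\|r_0\|,\ \|r_\pm\|\le4\beta,\qquad\sum_\ell\|r_\ell\|^2\le16J\beta^2.$$
By (2.1), the first two bracket coordinates of each scenario value are at least minus the norm of its residual. For $f_\pm$ this gives $|t'|\le4\beta+|s'|/p$ and $|s'|\le4\beta+|t'|/p$. Hence $|s'|,|t'|\le8\beta$. For $f_\ell$ it then gives $[-\ell(v)]_+\le\|r_\ell\|+4\beta$. Therefore
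$$D_p(v)^2+\|Av-c\|^2=\sum_\ell[-\ell(v)]_+^2\le64J\beta^2.$$

The ratio $J/p$ is bounded by an absolute constant, so (N) yields $\|v\|\le\sqrt p/3$ if $\beta$ is small. The first two bracket coordinates of $x-r_0$ are at least $p/4-12\beta$ and $1-12\beta$, and its last part has norm at most $\sqrt p/3+4\beta$. Thus $x-r_0\in\operatorname{int}\mathcal K^n$, and (2.2) gives $f_0(x)=r_0$. But the second bracket coordinate of $f_0(x)$ is $1+t'/p>4\beta\ge\|r_0\|$, a contradiction.

So $V^*\ge\beta^2$ in case (N). The ratio of the two bounds is $\beta^2\kappa/2320$, and any $c_0<\beta^2/2320$ works. □

**Remark 5.1** The smoothing used in [16] does not remove these gaps. With parameter $\mu$, it changes the objective by at most $\mu\ln2/(1-\alpha)$. Multiplying all $q_i$ by $t>0$ multiplies $V^*$ by $t^2$ and leaves the matrices unchanged. Hence Theorems 5.1 and 5.2 also hold for the smoothed sample problem with any fixed $\mu>0$.

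## 6 Conclusions

We have studied the FB-based CVaR model with finitely many strongly monotone affine scenarios. Unless P = NP, its best polynomial-time approximation factor on products of copies of $\mathcal K^d$ is $(\gamma_d+o(1))\kappa$ as $\kappa\to\infty$. The constant is $6-4\sqrt2$ when the cone is polyhedral and $1/2$ otherwise. The convex problem (3.6) attains it, so no polynomial-time search among stationary points of the nonconvex model can have a better worst-case leading constant.

For a single cone we have determined the order of the best factor when $\kappa$ may grow with the dimension. We have not determined the leading constant in that case, nor the exact factor for small $\kappa$.
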